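\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{addendum}{Addendum}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\VaR}{\mathrm{VaR}}

\title{Risk Concentration at Second Order:\\ A Proof from First-Order Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degen, Lambrigger and Segers determined how fast the Value-at-Risk
concentration of a fixed number of positive iid heavy-tailed losses approaches
its limit, assuming a von Mises condition and second-order regular variation.
Their argument quotes a second-order expansion for convolution tails. We give a
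short proof of their theorem, under the same assumptions, which includes a proof
of that expansion. An exact identity writes the subexponential remainder as a
combination of convolutions of which only the leading terms are needed. One
computation then covers every number of losses and every tail index, with finite
or infinite mean.
\end{abstract}

\section{Introduction}

How much capital is saved by pooling heavy-tailed risks depends on the
confidence level at which the capital is computed. Regulatory levels are close
to one, but the saving at such a level can still be far from its limiting value.
It is therefore useful to know the size of the difference and to have a
transparent way of deriving it.

Let $X_1,\dots,X_n$, $n\ge2$, be positive independent and identically
distributed (iid) losses whose distribution function $F$ is continuous. Put
$\Fb=1-F$ and let $G$ be the distribution function of their sum. The
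\emph{Value-at-Risk} of $X_1$ is
$\VaR_\alpha(X_1)=F^{\leftarrow}(\alpha)=\inf\{x:F(x)\ge\alpha\}$, and the
\emph{risk concentration} of the portfolio is
\[
C(\alpha)=\frac{\VaR_\alpha(X_1+\dots+X_n)}{\VaR_\alpha(X_1)+\dots+\VaR_\alpha(X_n)}
=\frac{G^{\leftarrow}(\alpha)}{nF^{\leftarrow}(\alpha)},\qquad 0<\alpha<1 .
\]
If $\Fb$ is regularly varying with index $-1/\xi<0$, then
$C(\alpha)\to n^{\xi-1}$ as $\alpha\to1$. Under a von Mises condition and
second-order regular variation, \citet{DLS}, Theorem~3.1, expanded $C(\alpha)$
to the next order. Their proof is brief because its hard part, the behavior of
the remainder $\Gb-n\Fb$, is quoted from \citet{BM}. Results on this remainder
go back to \citet{OW86,OW87}.

Further derivations and extensions are due to \citet{AHK}, \citet{MH} and
\citet{HLP}. The last of these papers, which builds on the other two, splits the
event $\{X_1+\dots+X_n>x\}$ into three parts. Two parts are estimated to within
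$o(\Fb(x)^2)$. In the third, $\Fb(x-y)$ is expanded around $x$, and the
resulting integral is treated by different arguments for $\xi>1$ and $\xi\le1$;
see Lemmas~2.4 and~2.5 and Section~6 there. For $\xi>1$ the constant comes out
in terms of a power of $2$ and an incomplete Beta integral, and one more
calculation brings it to closed form. The direct computation in \citet{Doney},
Theorem~1(i), for $n=2$, $\xi>1$ and a monotone density, ends with the same
calculation. \citet{MH} and \citet{HLP} also treat tails that are not
differentiable, which we do not consider.

We replace these estimates by an exact formula for $\Gb-n\Fb$,
Lemma~\ref{lem:id}. The case of two risks shows the idea.

\begin{ex}\label{ex:two}
If $n=2$ and $F$ has a density $f$, the formula reads
\begin{equation}\label{eq:two}
x\bigl(\Gb(x)-2\Fb(x)\bigr)=\int_0^x\Fb(x-y)\bigl(2yf(y)-\Fb(y)\bigr)\,dy .
\end{equation}
On the right, the leading terms of $\Gb$ and $2\Fb$ have already been cancelled,
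so the integral is needed to first order only. The von Mises condition says that
$2yf(y)-\Fb(y)=(2/\xi-1+o(1))\Fb(y)$. This is where the known vanishing of the
second-order coefficient at $\xi=2$ comes from.
\end{ex}

For general $n$ the formula contains $n$ convolutions, and a single application
of weak convergence, Lemma~\ref{lem:half}, serves for all of them. We need no
estimate for two large losses, no Taylor expansion of $\Fb$, no Potter bounds
and no induction on $n$. The Beta function appears directly.

The formula combines two familiar facts. One is the symmetry between the
summands that underlies the recursion of \citet{Panjer}. The other is that the
\emph{integrated} remainder is made up of convolutions of tails. For $n=2$ this
is classical in the subject; see \citet{OW86} and, for its Laplace transform
version, \citet{Doney}. Evaluating a convolution by cutting it at its midpoint
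is also standard; see for instance \citet{BGO}. The passage from tails to
quantiles uses the change of variables of \citet{DLS}. Our contribution is the
combined formula, which we have not found in the literature, and the resulting
reduction to first-order asymptotics.

Section~2 lists the textbook facts we use and states the results on tails.
Section~3 states the theorem on $C(\alpha)$, and Section~4 works out two
examples. The proofs are in the Appendix.

\section{Preliminaries}

We write $h\in RV_\gamma$ if $h$ is measurable, ultimately positive and
$h(xu)/h(x)\to u^\gamma$ as $x\to\infty$ for all $u>0$. By the Uniform
Convergence Theorem, this convergence is uniform on compact subsets of
$(0,\infty)$; see \citet{BGT}, Theorem~1.5.2. If $\gamma<0$, then $h(x)\to0$.
The notation $h_1\sim h_2$ stands for $h_1/h_2\to1$.

Let $U(t)=F^{\leftarrow}(1-1/t)$, $t>1$. The \emph{von Mises condition} requires
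that $U$ be ultimately differentiable with
\begin{equation}\label{eq:vm}
tU'(t)/U(t)\to\xi>0,\qquad t\to\infty .
\end{equation}
Assume this. The mean value theorem for $v\mapsto\log U(e^v)$ gives
\begin{equation}\label{eq:mvt}
U(t_2)/U(t_1)=(t_2/t_1)^{\xi+o(1)},\qquad t_1,t_2\to\infty ,
\end{equation}
so $U\in RV_\xi$. Near infinity, $U'>0$ and $1/\Fb$ is the ordinary inverse of
$U$. Hence $F$ has a density $f=F'$ there, and (\ref{eq:vm}) becomes
\begin{equation}\label{eq:dens}
xf(x)\sim\Fb(x)/\xi,\qquad x\to\infty .
\end{equation}
In particular, $\Fb\in RV_{-1/\xi}$.

Let $\mu_F=\E[X_1]\le\infty$ and put
\[
m(x)=\int_0^x\Fb(y)\,dy,\qquad
\mu_F(x)=\int_0^xy\,dF(y)=m(x)-x\Fb(x),\qquad
\beta=\max(1-1/\xi,\,0).
\]
Then
\begin{equation}\label{eq:kar}
x\Fb(x)/m(x)\to\beta,\qquad m\in RV_\beta,\qquad \mu_F(x)\sim(1-\beta)\,m(x).
\end{equation}
The first relation implies the other two. For $\xi\ge1$ it is Karamata's Theorem
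(\citealp{BGT}, Theorem~1.5.11), and for $\xi<1$ it holds because $x\Fb(x)\to0$.

Finally, let $G_k$ be the distribution function of $S_k=X_1+\dots+X_k$, so that
$G=G_n$. Then
\begin{equation}\label{eq:sub}
\Gb_k(x)\sim k\,\Fb(x),\qquad \int_0^x\Gb_k(y)\,dy\sim k\,m(x).
\end{equation}
The first relation is the ordinary subexponentiality of regularly varying tails
(\citealp{EKM}, Corollary~1.3.2). The second follows from it by integration if
$\mu_F=\infty$, and otherwise says that $\E[S_k]=k\mu_F$.

\subsection{Second-order regular variation}

\begin{dfn}
Let $\rho\le0$, and let $a(t)\to0$ be ultimately positive or ultimately
negative. We write $U\in2RV_{\xi,\rho}(a)$ if, for each $s>0$,
\begin{equation}\label{eq:2rv}
\frac{U(ts)}{U(t)}
=s^\xi\Bigl\{1+\Bigl(\frac{s^\rho-1}{\rho}+o(1)\Bigr)a(t)\Bigr\},
\qquad t\to\infty ,
\end{equation}
where $(s^\rho-1)/\rho$ means $\log s$ if $\rho=0$.
\end{dfn}

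Relation (\ref{eq:2rv}) forces $|a|\in RV_\rho$; see \citet{dHF}, Theorem~B.2.1,
applied to $t^{-\xi}U(t)$. Apart from this, we use (\ref{eq:2rv}) only at the
point $s=n$.

\subsection{Second-order subexponentiality}

The following identity requires no assumption on the tail of $F$.

\begin{lem}\label{lem:id}
For all $n\ge2$ and $x>0$,
\begin{equation}\label{eq:id}
x\bigl(\Gb(x)-n\Fb(x)\bigr)
=n\int_0^x\Gb_{n-1}(x-y)\,y\,dF(y)
-\sum_{k=1}^{n-1}\int_0^x\Gb_k(x-y)\,\Fb(y)\,dy .
\end{equation}
\end{lem}

Under (\ref{eq:vm}), each half of each integral in (\ref{eq:id}) is of the kind
treated in the next lemma.

\begin{lem}\label{lem:half}
Assume (\ref{eq:vm}). Let $h$ be a measurable function and $\nu$ a measure on
$[0,\infty)$ such that $h(x)\sim p\,\Fb(x)$ and $\nu[0,x]\sim q\,m(x)$, where
$p,q>0$. Then
\[
\int_{[0,x/2]}h(x-y)\,\nu(dy)\sim pq\,\kappa\,\Fb(x)\,m(x),\qquad x\to\infty,
\]
where $\kappa=1$ if $\xi\le1$ and
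$\kappa=\beta\,\Gamma^2(\beta)/(2\Gamma(2\beta))$ if $\xi>1$.
\end{lem}

Together the two lemmas yield the expansion that \citet{DLS} quote from
\citet{BM}. In the notation of the former, let
\[
c_\xi=\begin{cases}
1/\xi,&\xi\le1,\\[2pt]
(1-\xi)\dfrac{\Gamma^2(1-1/\xi)}{2\Gamma(1-2/\xi)},&\xi>1,
\end{cases}
\qquad
b(x)=\begin{cases}
\mu_F/x,&\xi\le1,\ \mu_F<\infty,\\
\mu_F(x)/x,&\xi=1,\ \mu_F=\infty,\\
\Fb(x)/(\xi-1),&\xi>1,
\end{cases}
\]
with $1/\Gamma(0)=0$, so that $c_2=0$. By (\ref{eq:kar}), in all three cases
\begin{equation}\label{eq:b}
m(x)/x\sim\max(1,\xi)\,b(x),\qquad b\in RV_{-(1\wedge1/\xi)} .
\end{equation}

\begin{prop}\label{prop:tail}
Under (\ref{eq:vm}), for fixed $n\ge2$,
\[
\Gb(x)/\Fb(x)=n+\bigl(n(n-1)c_\xi+o(1)\bigr)\,b(x),\qquad x\to\infty .
\]
\end{prop}

\section{Main result}

The two sources of error in the approximation $C(\alpha)\approx n^{\xi-1}$ carry
the coefficients
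\[
K_b=\begin{cases}(n-1)/n,&\xi\le1,\\ n^{\xi-2}(n-1)\,\xi\,c_\xi,&\xi>1,\end{cases}
\qquad\qquad
K_a=n^{\xi-1}\,\frac{n^\rho-1}{\rho}.
\]

\begin{thm}[\citealp{DLS}]\label{thm:main}
Let $X_1,\dots,X_n$, with $n\ge2$ fixed, be positive iid random variables with
continuous distribution function $F$. Assume that $tU'(t)/U(t)\to\xi>0$ and that
$U\in2RV_{\xi,\rho}(a)$ for some $\rho\le0$. Then the following hold as
$\alpha\to1$.
\begin{itemize}
\item[(i)] If $\rho<-(1\wedge\xi)$, then
$C(\alpha)=n^{\xi-1}+\bigl(K_b+o(1)\bigr)\,b\bigl(F^{\leftarrow}(\alpha)\bigr)$.
\item[(ii)] If $\rho>-(1\wedge\xi)$, then
$C(\alpha)=n^{\xi-1}+\bigl(K_a+o(1)\bigr)\,a\bigl(1/(1-\alpha)\bigr)$.
\end{itemize}
\end{thm}

For $\xi>1$, the rate in (i) is $b(F^{\leftarrow}(\alpha))=(1-\alpha)/(\xi-1)$.
The proof, given in the Appendix, obtains both cases from one formula. That
formula also contains the result of \citet{DLS} on the boundary
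$\rho=-(1\wedge\xi)$.

\begin{addendum}
Under the assumptions of Theorem~\ref{thm:main}, for every $\rho\le0$ and as
$\alpha\to1$,
\begin{equation}\label{eq:both}
C(\alpha)=n^{\xi-1}
+\bigl(K_b+o(1)\bigr)\,b\bigl(F^{\leftarrow}(\alpha)\bigr)
+\bigl(K_a+o(1)\bigr)\,a\bigl(1/(1-\alpha)\bigr).
\end{equation}
\end{addendum}

\section{Examples}

\begin{ex}[Pareto]
Let $U(t)=t^\xi$, the case conventionally labelled $\rho=-\infty$. Here
(\ref{eq:2rv}) holds with $a\equiv0$. The proof of (\ref{eq:both}) applies
unchanged and gives the conclusion of Theorem~\ref{thm:main}(i).

For $n=2$ and $\xi=2$ the identity determines $C$ exactly. The factor
$2yf(y)-\Fb(y)$ in (\ref{eq:two}) equals $-1$ for $y<1$ and $0$ for $y>1$. For
$x\ge2$ we thus recover the well-known formula
\[
\Gb(x)=\frac{2}{\sqrt x}-\frac1x\int_0^1\frac{dy}{\sqrt{x-y}}
=\frac{2\sqrt{x-1}}{x}.
\]
Hence $C(\alpha)=1+\sqrt{1-(1-\alpha)^2}$. There is no term of order $1-\alpha$,
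in agreement with $c_2=0$.
\end{ex}

\begin{ex}[Lomax]
Let $U(t)=t^\xi-1$ with $0<\xi<1$. Then $\mu_F=\xi/(1-\xi)$, and (\ref{eq:2rv})
holds with $\rho=-\xi$ and $a(t)=\xi t^{-\xi}$. This model lies on the boundary,
so both terms of (\ref{eq:both}) contribute:
\[
C(\alpha)=n^{\xi-1}
+\Bigl(\frac{n-1}{n}\,\frac{\xi}{1-\xi}+\frac{n^\xi-1}{n}+o(1)\Bigr)(1-\alpha)^\xi,
\qquad\alpha\to1 .
\]
\end{ex}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Since $x\mathbf 1\{z>x\}=z\wedge x-z\mathbf 1\{z\le x\}$, the left-hand side of
(\ref{eq:id}) equals
\[
\Bigl(n\E[X_n;\,X_n\le x]-\E[S_n;\,S_n\le x]\Bigr)
-\Bigl(n\E[X_1\wedge x]-\E[S_n\wedge x]\Bigr).
\]
By symmetry, $\E[S_n;\,S_n\le x]=n\E[X_n;\,S_n\le x]$. The first bracket is
therefore
\[
n\E[X_n;\,X_n\le x<S_n]=n\int_0^x\Gb_{n-1}(x-y)\,y\,dF(y).
\]
For $u,v\ge0$, inclusion--exclusion for the lengths of the sets $\{y>x-u\}$ and
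$\{y<v\}$ in $[0,x]$ gives
\[
u\wedge x+v\wedge x-(u+v)\wedge x=\int_0^x\mathbf 1\{u>x-y,\ v>y\}\,dy .
\]
Put $u=S_k$ and $v=X_{k+1}$, take expectations and sum over $k=1,\dots,n-1$. The
left-hand side telescopes to the second bracket. By independence, the right-hand
side becomes the sum in (\ref{eq:id}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Define measures on $[0,1/2]$ by $\nu_x(A)=\nu(xA)/m(x)$. Since $m\in RV_\beta$,
we have $\nu_x[0,u]\to qu^\beta$ for $0<u\le1/2$. Thus $\nu_x$ converges weakly
to $q\lambda$, where $\lambda$ is the unit mass at $0$ if $\beta=0$, and
$\lambda(du)=\beta u^{\beta-1}du$ if $\beta>0$. Moreover,
$h(x(1-u))/\Fb(x)\to p(1-u)^{-1/\xi}$ uniformly on $[0,1/2]$. Hence
\begin{align*}
\frac{1}{\Fb(x)m(x)}\int_{[0,x/2]}h(x-y)\,\nu(dy)
&=\int_{[0,1/2]}\frac{h(x(1-u))}{\Fb(x)}\,\nu_x(du)\\
&\to pq\int_{[0,1/2]}(1-u)^{-1/\xi}\,\lambda(du).
\end{align*}
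If $\beta=0$, the last integral is $1$. If $\beta>0$, it is
$\beta\int_0^{1/2}(u(1-u))^{\beta-1}du$, which equals $\kappa$ by the symmetry
of the Beta integral.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Write $w(x)=\kappa\Fb(x)m(x)$, and take $x$ so large that $F$ has the density
$f$ on $[x/2,\infty)$. Cut each integral in (\ref{eq:id}) at $x/2$ and replace
$y$ by $x-y$ in the upper half. Lemma~\ref{lem:half}, with $p$ and $q$ read off
from (\ref{eq:dens})--(\ref{eq:sub}), shows that the first integral is
\begin{multline*}
\int_0^{x/2}\Gb_{n-1}(x-y)\,y\,dF(y)+\int_0^{x/2}(x-y)f(x-y)\,\Gb_{n-1}(y)\,dy\\
\sim\Bigl((n-1)(1-\beta)+\frac{n-1}{\xi}\Bigr)w(x),
\end{multline*}
and that the $k$th integral in the sum is
\[
\int_0^{x/2}\Gb_k(x-y)\,\Fb(y)\,dy+\int_0^{x/2}\Fb(x-y)\,\Gb_k(y)\,dy\sim2k\,w(x).
\]
As $\sum_{k=1}^{n-1}2k=n(n-1)$, dividing (\ref{eq:id}) by $x\Fb(x)$ gives
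\[
\frac{\Gb(x)}{\Fb(x)}-n
=\Bigl(n(n-1)\Bigl(\frac1\xi-\beta\Bigr)\kappa+o(1)\Bigr)\frac{m(x)}{x}.
\]
By (\ref{eq:b}) this is the claim. Indeed, $(1/\xi-\beta)\kappa=1/\xi$ for
$\xi\le1$, while for $\xi>1$
\[
\xi\Bigl(\frac1\xi-\beta\Bigr)\kappa
=\xi\beta\,(1-2\beta)\,\frac{\Gamma^2(\beta)}{2\Gamma(2\beta)}
=(1-\xi)\,\frac{\Gamma^2(\beta)}{2\Gamma(2\beta-1)}=c_\xi . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and the Addendum]
Put $t=1/(1-\alpha)$, $x=G^{\leftarrow}(\alpha)$ and $s=\Gb(x)/\Fb(x)$. As
$\alpha\to1$, we have $t,x\to\infty$ and $s\to n$. Since $G$ is continuous,
$\Gb(x)=1/t$, and so $x=U(1/\Fb(x))=U(ts)$ for $\alpha$ near $1$. Therefore
\[
C(\alpha)=\frac1n\cdot\frac{U(tn)}{U(t)}\cdot\frac{U(ts)}{U(tn)} .
\]
The middle factor is given by (\ref{eq:2rv}) at the point $n$. By (\ref{eq:mvt})
and Proposition~\ref{prop:tail}, the last factor is
\[
(s/n)^{\xi+o(1)}=1+\bigl((n-1)\,\xi\,c_\xi+o(1)\bigr)\,b(x).
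\]
Also $x\sim n^\xi U(t)$ by (\ref{eq:mvt}), so that
$b(x)\sim n^{-(1\wedge\xi)}b(U(t))$ by (\ref{eq:b}) and uniform convergence.
Since $K_b=n^{\xi-1-(1\wedge\xi)}(n-1)\,\xi\,c_\xi$ and
$U(t)=F^{\leftarrow}(\alpha)$, multiplying the factors gives (\ref{eq:both}).

Finally, $b\circ U\in RV_{-(1\wedge\xi)}$ and $|a|\in RV_\rho$. If the two
indices differ, the function with the smaller index is negligible compared with
the other. Thus (\ref{eq:both}) reduces to (i) if $\rho<-(1\wedge\xi)$ and to
(ii) if $\rho>-(1\wedge\xi)$.
\end{proof}

\end{document}
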